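# Counting Solutions to Conjunctive Queries: An Elementary Proof of the Trichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every computable class of conjunctive queries of bounded arity, counting answers is fixed-parameter tractable, or equivalent to deciding the parameterized clique problem, or at least as hard as counting cliques. This trichotomy is due to Chen and Mengel, and was recast in terms of #-hypertree width by Chen, Greco, Mengel and Scarcello. We give a short proof whose only outside ingredients are Menger's theorem and basic properties of trees and tree decompositions. It needs no grid minors, no earlier hardness theorem, no interpolation, and no case distinction on the size of frontiers. With the same tools we reprove the accompanying algorithmic result: in any arity, answers can be counted in polynomial time under the promise that the #-hypertree width is bounded.

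## 1. Introduction

### 1.1. Counting Solutions

An instance of the problem #CQ consists of a conjunctive query $Q$ and a database $D$. The task is to count the assignments to the free variables that make $Q$ true in $D$. For a class $\mathbf C$ of queries, $\#\mathrm{CQ}[\mathbf C]$ is the restriction to $Q\in\mathbf C$. Quantified variables make the problem delicate, because an answer counts once however many witnesses it has.

**Example 1.1.** Read $e(u,v)$ as "$u$ follows $v$", and consider the query
$$\exists y,z\;\; e(x_1,x_2)\wedge e(x_2,y)\wedge e(x_3,y)\wedge e(x_4,y)\wedge e(x_3,z).$$
The last atom is redundant, since $z$ can take the value of $y$. Deleting it leaves the *core* of the query. No two of $x_2,x_3,x_4$ share an atom, yet the three are tied together by $y$. They form its *frontier*. The *frontier graph* records the direct and indirect ties among the free variables. Here it is the triangle $x_2x_3x_4$ together with the edge $x_1x_2$. ◁

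### 1.2. Contributions

#### #-Hypertree Width and Tractable Queries

Let $Q$ be a query with set $X$ of free variables. Its *primal graph* $G_Q$ has the variables as vertices, two being adjacent if they occur in a common atom. A *quantified component* is a component $K$ of $G_Q-X$, and its *frontier* is its neighborhood $N(K)\subseteq X$. The *frontier graph* $F_Q$ is obtained from $G_Q[X]$ by turning every frontier into a clique. Up to isolated vertices, it is the primal graph of the frontier hypergraph of [4].

**Definition 1.2** ([4]). The *#-hypertree width* of $Q$ is the least $w\ge1$ such that, for a core $Q'$ of $Q$, the graph $G_{Q'}\cup F_{Q'}$ has a tree decomposition in which each bag is covered by at most $w$ atoms of $Q$.

We give new proofs of two theorems of [4].

**Theorem 1.3.** *If $\mathbf C$ has bounded #-hypertree width, then $\#\mathrm{CQ}[\mathbf C]$ is solvable in polynomial time, under the promise that the input query belongs to $\mathbf C$. No bound on the arity is needed.*

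#### Limits of Tractability

The main theorem is the classification for bounded arity.

**Theorem 1.4.** *Let $\mathbf C$ be a computable class of queries of bounded arity.*

1. *If $\mathbf C$ has bounded #-hypertree width, then $\mathsf{param}\text{-}\#\mathrm{CQ}[\mathbf C]$ is in FPT.*
2. *If $\mathbf C$ has unbounded #-hypertree width, but the frontier graphs of its cores have bounded treewidth, then $\mathsf{param}\text{-}\#\mathrm{CQ}[\mathbf C]$ is equivalent to Clique under counting FPT-reductions.*
3. *Otherwise, there is a counting FPT-reduction from #Clique to $\mathsf{param}\text{-}\#\mathrm{CQ}[\mathbf C]$.*

**Remark 1.5** (On the width of frontiers). In [4], item 2 is worded with the hypertree width of the frontier hypergraphs. The proof there identifies this condition with bounded treewidth, which is also the condition in the original statement [5, Theorem 24]. The two agree when bags are covered by atoms of the query.

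They differ if a frontier may itself be used to cover a bag. The stars $\exists y\,\bigwedge_{i\le n} r_i(x_i,y)$ have acyclic frontier hypergraphs but complete frontier graphs, and placing them under item 2 would reduce #Clique to Clique. Our lower bounds hold under either reading. Indeed, unbounded hypertree width implies unbounded treewidth, and Clique reduces to the counting problem in both items 2 and 3.

#### A Shorter Route to the Lower Bounds

The proof in [4] imports hardness theorems of Dalmau and Jonsson [8] and of Durand and Mengel [10], and with them the Excluded Grid Theorem. It treats large and small frontiers separately, removes colors by inclusion–exclusion and interpolation, and composes the steps in a framework of case complexity. We replace all of this by three identities about binary constraint networks.

- **From cliques to large treewidth** (Lemma 5.1). We write each vertex of a $k$-clique with $k^2$ digits and send the digits along disjoint paths. Fewer than $k^2$ families of paths are needed. Even if they all cross at one point, that point stores less than one extra vertex. Crossings are therefore harmless, and no grid is needed to control them.
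- **From the frontier graph to the primal graph** (Lemma 5.2). A quantified component can guess a violated constraint in its frontier, whatever the size of the frontier. One inclusion–exclusion handles all components.
- **From the primal graph to the query** (Lemma 5.3). We double the database elements of some colors and take an alternating sum. This cancels every answer that misses the color of a free variable.

The graph theory behind the first step is proved in full in Section 3. One of its lemmas also supplies the decompositions for Theorem 1.3.

### 1.3. Related Work

Grohe [14] classified Boolean queries of bounded arity, and Dalmau and Jonsson [8] classified quantifier-free ones. Counting with quantifiers was studied in [18, 10, 13]. The trichotomy first appeared in [5]. Dell, Roth and Wellnitz [9] refined its third case using query minors; we do not treat that refinement. Chen and Müller [6] gave a modular proof of Grohe's theorem, still based on the Excluded Grid Theorem.

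Several of our ingredients are known. Lemma 3.2 is the separator recursion of Robertson and Seymour [20], in the form used for hypertree width by Adler, Gottlob and Grohe [1]. Lemma 3.3 is a weak form of a lemma of Reed and Wood [19, Lemma 3.2], which we prove directly using a haven in the sense of [21]. Reed and Wood go on to construct grid-like minors, using density bounds for clique minors and the Lovász Local Lemma. Kreutzer and Tazari [15] use grid-like minors in intractability proofs. Splitting values into digits lets us stop before that construction.

Storing a value on a connected set of variables is standard [14, 6]. Routing many small pieces of information with limited congestion underlies the lower bounds of Marx [17], their simplification in [7], and the clique embeddings of [11]. Lanzinger [16] has recently used clique embeddings and brambles to prove W[1]-hardness of the decision problem for recursively enumerable hypergraph classes of unbounded submodular width. Lemma 5.1 is an elementary, count-preserving use of this circle of ideas.

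Counting a complement is how Durand and Mengel [10] handle stars, and Lemma 5.2 extends their idea to arbitrary queries. The colored database and the division by automorphisms in Lemma 5.3 come from [14, 8, 5]. Cloning elements is used in [5, 9, 12] to make the desired number a coefficient of a polynomial; we observe that doubling suffices. Section 4 follows the plan of [5, 4], with the consistency test of Chen and Dalmau [3] and the query minimization of Chandra and Merlin [2].

### 1.4. Organization

Section 2 fixes notation, and Section 3 proves three structural lemmas. Section 4 proves Theorem 1.3. Section 5 proves the three identities and derives Theorem 1.4. Section 6 concludes.

## 2. Preliminaries

**Graphs and Tree Decompositions.** Graphs are finite and simple, and connected sets are nonempty. We write $N(C)$ for the set of vertices outside $C$ with a neighbor in $C$, and $[n]$ for $\{1,\dots,n\}$.

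A *tree decomposition* of a graph $H$ assigns a *bag* $\chi(p)\subseteq V(H)$ to each node $p$ of a tree. Every edge must lie in a bag, and the nodes whose bags contain a given vertex must form a nonempty subtree. The *treewidth* $\mathrm{tw}(H)$ is the least possible size of a largest bag, minus one. Every clique lies in a bag, and the nodes whose bags meet a given connected set form a subtree.

*Menger's theorem* states that two vertex sets $A,B$ are joined by $\ell$ vertex-disjoint paths unless some set of fewer than $\ell$ vertices meets every $A$–$B$ path.

**Conjunctive Queries.** A query $Q$ is a finite set of atoms over variables and constants, together with a set $X\subseteq\mathit{vars}(Q)$ of free variables. A set $U$ of atoms *covers* every subset of $\mathit{vars}(U)$. A database is a finite set of facts, that is, atoms without variables.

A *homomorphism* from $Q$ to a database or query fixes the constants of $Q$ and sends every atom to an atom of the target. The *answers* $\mathrm{ans}(Q,D)$ are the restrictions to $X$ of the homomorphisms $Q\to D$. Two partial assignments *agree* if they coincide wherever both are defined.

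**Cores.** A *core* of $Q$ is a minimal subset $Q'\subseteq Q$ for which some homomorphism $Q\to Q'$ fixes $X$ pointwise. Its free variables are again $X$. This is the colored core of [4] with the coloring atoms dropped. Clearly $Q$ and $Q'$ have the same answers on every database, and $Q'$ is its own core. Moreover:

> $(\ast)$ Every endomorphism $\sigma$ of a core with $\sigma(X)=X$ is an automorphism.

Indeed, some power of $\sigma$ fixes $X$ pointwise, and this power is onto by minimality. So $\sigma$ is a bijection, and its inverse is one of its powers.

By $(\ast)$, all cores of $Q$ are isomorphic by maps fixing $X$, and there is a homomorphism $\rho\colon Q\to Q'$ that is the identity on $Q'$. Every variable of $Q'$ that occurs in an atom $q$ also occurs in $\rho(q)$. Hence in Definition 1.2 we may use any core and take the covering atoms from that core.

**Parameterized Counting.** The problem $\mathsf{param}\text{-}\#\mathrm{CQ}[\mathbf C]$ has the query as parameter. Its value is $|\mathrm{ans}(Q,D)|$ if $Q\in\mathbf C$, and $0$ otherwise. Clique and #Clique ask for the existence and the number of $k$-cliques in a graph, with parameter $k$. A *counting FPT-reduction* is a fixed-parameter oracle algorithm whose calls have parameters in a finite set computable from the input parameter.

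## 3. Structural Analysis

### 3.1. Width and Separators

**Lemma 3.1.** *A class of bounded arity has bounded #-hypertree width if and only if both the primal graphs and the frontier graphs of its cores have bounded treewidth.*

*Proof.* A bag covered by boundedly many atoms of bounded arity has bounded size. This gives one direction.

Conversely, let $Q$ be a core with $\mathrm{tw}(G_Q),\mathrm{tw}(F_Q)\le t$, and take an optimal tree decomposition of $F_Q$. Each frontier $N(K)$ is a clique, so it lies in a bag. To this bag attach an optimal tree decomposition of $G_Q[K]$, with $N(K)$ added to all its bags. The result is a tree decomposition of $G_Q\cup F_Q$. Its bags have at most $2t+2$ variables, and one atom per variable covers them. ∎

Let $H$ be a graph, and let $\mathcal A$ be a family of vertex sets, called *guards*, whose union is $V(H)$. A set $S\subseteq V(H)$ is *balanced* for $\mathcal W\subseteq\mathcal A$ if each component of $H-S$ meets at most $|\mathcal W|/2$ members of $\mathcal W$.

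**Lemma 3.2.** *Suppose that every $\mathcal W\subseteq\mathcal A$ has a balanced set that is a union of fewer than $r$ guards. Then $H$ has a tree decomposition in which each bag is covered by fewer than $3r$ guards. For fixed $r$, the decomposition and the covers can be computed in polynomial time.*

*Proof.* We describe a recursive procedure. It receives a connected set $C$ and fewer than $2r$ guards covering $N(C)$. It returns a decomposition of $H[C\cup N(C)]$ whose root bag contains $N(C)$.

Pick $v\in C$. Let $\mathcal W$ consist of the given guards and one guard containing $v$, so that $|\mathcal W|\le2r$. Find a balanced set $S$ for $\mathcal W$ by trying all unions of fewer than $r$ guards. The root bag is $N(C)\cup\{v\}\cup(S\cap C)$, which is covered by fewer than $3r$ guards.

Let $C'$ be a component of $H[C]-S-v$. Then $N(C')$ lies in the root bag. Each vertex of $N(C')\setminus S$ belongs both to a member of $\mathcal W$ and to the component of $H-S$ containing $C'$. That component meets at most $r$ members of $\mathcal W$. These members and the guards of $S$ cover $N(C')$, and there are fewer than $2r$ of them. Recurse on each $C'$ and attach the results to the root.

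Apply the procedure to each component of $H$, and join the results under an empty bag. Different calls pick different vertices $v$, so there are at most $|V(H)|$ calls. ∎

### 3.2. Linked Sets

**Lemma 3.3.** *Let $m,\ell\ge1$ and $\mathrm{tw}(H)\ge3m\ell$. Then $H$ has disjoint connected sets $B_1,\dots,B_m$, any two of which are joined by $\ell$ vertex-disjoint paths.*

Paths for different pairs may cross each other and may pass through the other sets.

*Proof.* Apply Lemma 3.2 with single vertices as guards and $r=m\ell$. Its conclusion fails, so there is a set $W\subseteq V(H)$ with the following property: whenever $|S|<m\ell$, some component $\beta(S)$ of $H-S$ contains more than half of $W$. This component is unique. Therefore
$$S\subseteq S'\quad\Longrightarrow\quad\beta(S')\subseteq\beta(S).$$

We choose the sets $B_i$ in turn, along with sets $\emptyset=Z_1\subseteq\dots\subseteq Z_m$ satisfying $|Z_i|\le(i-1)\ell$. Let $B_i$ be an inclusion-minimal connected subset of $\beta(Z_i)$ such that
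$$B_i\cap\beta(Z_i\cup S)\ne\emptyset\qquad\text{for all }S\text{ with }|S|<\ell.\tag{1}$$
Such a set exists, because $\beta(Z_i)$ itself satisfies (1).

If $i<m$, choose $v\in B_i$ such that $B_i\setminus\{v\}$ is connected or empty, for instance a leaf of a spanning tree. By minimality, $B_i\setminus\{v\}$ misses $\beta(Z_i\cup S)$ for some $S$ with $|S|<\ell$. Put $Z_{i+1}=Z_i\cup S\cup\{v\}$. Then $B_i$ misses $\beta(Z_{i+1})$, which contains all later sets. Hence the sets are disjoint.

If $|S|<\ell$, then by (1) every $B_i$ meets the connected set $\beta(S)$. So any two of them are joined by a path avoiding $S$, and Menger's theorem applies. ∎

## 4. Counting with Bounded #-Hypertree Width

An *extension test* for $(Q,D)$ asks whether a given assignment $b$ to some of the free variables extends to an answer. We first reduce counting to such tests.

**Lemma 4.1.** *Fix $w$. Suppose that $F_Q$ has a tree decomposition in which each bag is covered by at most $w$ atoms of $Q$. Then $|\mathrm{ans}(Q,D)|$ can be computed from $Q$ and $D$ in polynomial time, given an oracle for extension tests.*

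*Proof.* We first compute a decomposition. As guards take the sets $\mathit{vars}(q)\cap X$ for $q\in Q$, which are cliques of $F_Q$.

Let $\mathcal W$ be a family of guards. In the decomposition that is assumed to exist, assign each member of $\mathcal W$ to a node whose bag contains it. The tree has a node $p$ such that each branch at $p$ receives at most half of $\mathcal W$. Let $S\supseteq\chi(p)$ be a union of at most $w$ guards. The bags meeting any one component of $F_Q-S$ lie in a single branch, so $S$ is balanced for $\mathcal W$. Lemma 3.2 therefore computes a rooted tree decomposition of $F_Q$ whose bags are covered by at most $3w+2$ atoms each. From now on, $\chi$ refers to this decomposition.

Let $R_p$ be the set of restrictions of answers to $\chi(p)$. Choosing one fact for each covering atom gives polynomially many candidates, and extension tests select $R_p$ among them.

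We claim that an assignment $a$ to $X$ is an answer if and only if $a|_{\chi(p)}\in R_p$ for all $p$. Necessity is clear. For sufficiency, note that an atom without quantified variables has its variables in a bag, so $a$ satisfies it. Each frontier $N(K)$ also lies in a bag, so some homomorphism $h_K\colon Q\to D$ coincides with $a$ on $N(K)$. Extend $a$ by $h_K$ on each quantified component $K$. Every remaining atom has its variables in a single set $K\cup N(K)$, so it is satisfied too.

Now count from the leaves upward. For $b\in R_p$ put
$$c_p(b)=\prod_{p'\text{ child of }p}\ \ \sum_{b'\in R_{p'}\text{ agreeing with }b}c_{p'}(b').$$
By induction, this is the number of extensions of $b$ to the variables in the subtree at $p$ that respect all tables in that subtree. The sum of the values at the root is $|\mathrm{ans}(Q,D)|$. ∎

**Lemma 4.2.** *For fixed $w$, extension tests for queries of #-hypertree width at most $w$ can be answered in polynomial time.*

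*Proof.* For each set $U$ of at most $w$ atoms of $Q$, list the assignments to $\mathit{vars}(U)$ that satisfy $U$ in $D$ and agree with $b$. As long as some listed assignment agrees with no member of some other list, delete it. Accept if no list is empty at the end. This takes polynomial time. If a homomorphism extends $b$, its restrictions are never deleted, so we accept.

Conversely, suppose that we accept. Take a core $Q'$ and a rooted decomposition as in Definition 1.2, with $\chi(p)$ covered by the set $U_p$ of atoms. From the root downward, choose a surviving assignment for each $U_p$ that agrees with the one chosen at the parent. Their restrictions to the bags combine into one map $h$ on $\mathit{vars}(Q')$, which extends $b$.

Each atom $q\in Q'$ has its variables in a bag. The assignment chosen there agrees with a member of the list for $\{q\}$, so $h$ satisfies $q$. Thus $h\circ\rho$ is a homomorphism $Q\to D$ extending $b$. ∎

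*Proof of Theorem 1.3.* Start with $Q'=Q$ and consider each atom $q$ in turn. Delete $q$ from $Q'$ if the identity on $X$ extends to a homomorphism $Q\to Q'\setminus\{q\}$. Viewing the target as a database, this is an extension test for $Q$, so Lemma 4.2 applies. The final $Q'$ is a core of $Q$.

Restricting a decomposition from Definition 1.2 to $X$ shows that $Q'$ satisfies the hypothesis of Lemma 4.1. Count its answers with that lemma, and answer the tests by Lemma 4.2. ∎

## 5. The Frontier of Tractability for Bounded Arity

A *network* $I$ on a graph $H$ consists of a finite domain $A_v$ for each vertex $v$ and a set of allowed pairs of values for each edge, all listed explicitly. A *solution* picks a value for every vertex so that all edges receive allowed pairs. We write $\mathrm{sol}(I)$ for the number of solutions. For $X\subseteq V(H)$, we write $\mathrm{sol}_X(I)$ for the number of their distinct restrictions to $X$.

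### 5.1. Simulating Cliques

**Lemma 5.1.** *Given $k\ge2$, a graph $H$ with $\mathrm{tw}(H)\ge3k^4$, and a graph $\Gamma$ with $n\ge1$ vertices, one can construct a network $I$ on $H$ such that*
$$\mathrm{sol}(I)=k!\cdot\#\{k\text{-cliques of }\Gamma\}.$$
*The construction takes time $f(H)\,n^{O(1)}$ for a computable function $f$.*

*Proof.* Put $\ell=k^2$. Since $k+\binom k2\le k^2$, Lemma 3.3 gives disjoint connected sets $B_i$ and $B_{ij}=B_{ji}$, for distinct $i,j\in[k]$. For each ordered pair $(i,j)$ with $i\ne j$, it also gives vertex-disjoint paths $P_{i,j,1},\dots,P_{i,j,\ell}$ from $B_i$ to $B_{ij}$. We find these objects by exhaustive search.

Put $d=\lceil n^{1/\ell}\rceil$, and name the vertices of $\Gamma$ by distinct words in $[d]^\ell$. A $k$-tuple of words is an array of digits with positions $(i,t)\in[k]\times[\ell]$. We store the digit in position $(i,t)$ on the connected set
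$$U_{i,t}=B_i\cup\bigcup_{j\ne i}\bigl(V(P_{i,j,t})\cup B_{ij}\bigr).$$

Let $J_v=\{(i,t):v\in U_{i,t}\}$ be the set of positions stored at $v$. The vertex $v$ lies in at most one of the sets $B_i,B_{ij}$, which accounts for at most $2\ell$ positions. It lies on at most one path of each of the $k(k-1)$ families, and each such path accounts for one position. Hence $|J_v|\le3\ell$.

Let $A_v$ consist of all maps $J_v\to[d]$. For $v\in B_{ij}$, keep only those maps whose rows $i$ and $j$ name adjacent vertices of $\Gamma$. On each edge of $H$, allow the pairs of maps that agree. The time bound follows from
$$|A_v|\le d^{3\ell}\le8^\ell n^3.$$

Each $U_{i,t}$ is connected, so in a solution all its vertices store the same digit in position $(i,t)$. Solutions therefore correspond bijectively to arrays whose $k$ rows name pairwise adjacent vertices. These are the ordered $k$-cliques of $\Gamma$. ∎

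### 5.2. Simulating Frontier Edges

**Lemma 5.2.** *Let $Q$ be a query with free variables $X$, let $\mathcal K$ be the set of its quantified components, and let $I$ be a network on $F_Q$. For each $\mathcal S\subseteq\mathcal K$ one can construct, in polynomial time, a network $I_{\mathcal S}$ on $G_Q$ such that*
$$\mathrm{sol}(I)=\sum_{\mathcal S\subseteq\mathcal K}(-1)^{|\mathcal S|}\,\mathrm{sol}_X(I_{\mathcal S}).$$

*Proof.* Any two vertices of a frontier $N(K)$ are adjacent in $F_Q$. A *violation at $K$* is an assignment of domain values to two vertices of $N(K)$ that $I$ does not allow. There are polynomially many violations. Define $I_{\mathcal S}$ as follows.

- The vertices and edges of $G_Q[X]$ keep their domains and constraints from $I$.
- A vertex $y\in K$ ranges over the violations at $K$ if $K\in\mathcal S$. Otherwise its only value is the empty assignment.
- An edge inside $K$ requires equal values.
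- An edge between $y\in K$ and $x\in X$ requires the assignment held by $y$, if defined at $x$, to give $x$ its value.

Each $K$ is connected, so in a solution all its vertices hold the same assignment. Each vertex of $N(K)$ has a neighbor in $K$, so this assignment agrees with the values on $X$. Conversely, these two conditions satisfy all edges that meet $K$.

Thus $\mathrm{sol}_X(I_{\mathcal S})$ counts the assignments to $X$ that satisfy $I$ on $G_Q[X]$ and contain a violation at every $K\in\mathcal S$. By inclusion–exclusion, the alternating sum counts those that satisfy $I$ on $G_Q[X]$ and contain no violation at all. These are the solutions of $I$. ∎

### 5.3. Simulating Colors

Let $\mathrm{Aut}_X(Q)$ be the group of permutations of $X$ that extend to automorphisms of $Q$. Its order is positive and computable from $Q$.

**Lemma 5.3.** *Fix a bound on the arity. Let $Q$ be a core with free variables $X$, and let $I$ be a network on $G_Q$. For each $T\subseteq X$ one can construct, in polynomial time, a database $D_T$ such that*
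$$|\mathrm{Aut}_X(Q)|\cdot\mathrm{sol}_X(I)=\sum_{T\subseteq X}(-1)^{|X\setminus T|}\,|\mathrm{ans}(Q,D_T)|.$$

*Proof.* We first define a database $D$. Its elements are the constants of $Q$ and fresh elements $(v,c)$, for $v\in\mathit{vars}(Q)$ and $c\in A_v$. Take any atom $q$ and any assignment $\alpha$ to $\mathit{vars}(q)$ that respects the domains and constraints of $I$ on these variables. Put into $D$ the fact obtained from $q$ by replacing each variable $v$ with $(v,\alpha(v))$.

The *color map* $\pi$ sends $(v,c)$ to $v$ and fixes the constants of $Q$. It sends every fact to the atom that produced it. Call an answer $a\in\mathrm{ans}(Q,D)$ *colorful* if $\pi\circ a$ is a permutation of $X$. We show that both sides of the identity count the colorful answers.

*The left side.* A solution $s$ of $I$ gives a homomorphism $\hat s\colon Q\to D$ by $\hat s(v)=(v,s(v))$. Every homomorphism $h$ with $\pi\circ h=\mathrm{id}$ has this form. Indeed, the fact $h(q)$ must have been produced by $q$ itself, and every edge of $G_Q$ lies in some atom $q$.

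Let $a$ be colorful, and extend it to a homomorphism $h$. The endomorphism $\sigma=\pi\circ h$ permutes $X$, so it is an automorphism by $(\ast)$. Since $\pi\circ h\circ\sigma^{-1}=\mathrm{id}$, we have $h\circ\sigma^{-1}=\hat s$ for a solution $s$. Hence
$$a=\hat s|_X\circ\tau,\qquad\text{where }\tau=\sigma|_X\in\mathrm{Aut}_X(Q).$$
Conversely, every solution $s$ and every $\tau\in\mathrm{Aut}_X(Q)$ give a colorful answer in this way. The answer determines $\tau=\pi\circ a$, and then also $s|_X$. So there are $|\mathrm{Aut}_X(Q)|\cdot\mathrm{sol}_X(I)$ colorful answers.

*The right side.* Obtain $D_T$ from $D$ by giving a twin to every element whose color is in $T$. The facts of $D_T$ are all those that become facts of $D$ when twins are replaced by their originals. As the arity is bounded, $D$ and $D_T$ can be built in polynomial time.

Each occurrence of an element in a fact can be exchanged with its twin. So an assignment to $X$ is an answer on $D_T$ exactly when replacing twins by originals gives an answer on $D$. For $a\in\mathrm{ans}(Q,D)$ and $x\in X$, let $m_a(x)$ be the number of free variables that $a$ sends to elements of color $x$. Then $a$ gives rise to $\prod_{x\in T}2^{m_a(x)}$ answers on $D_T$. Its contribution to the right side is
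$$\sum_{T\subseteq X}(-1)^{|X\setminus T|}\prod_{x\in T}2^{m_a(x)}=\prod_{x\in X}\bigl(2^{m_a(x)}-1\bigr).$$
If $a$ is colorful, every factor is $1$. Otherwise $m_a(x)=0$ for some $x$, and the product is $0$. ∎

### 5.4. The Trichotomy

*Proof of Theorem 1.4.* For item 1, test whether $Q\in\mathbf C$ and apply Theorem 1.3.

*The upper bound in item 2.* Test whether $Q\in\mathbf C$, and compute a core $Q'$ by exhaustive search. Since $\mathrm{tw}(F_{Q'})$ is bounded, Lemma 4.1 applies to $Q'$.

To answer an extension test for $b$, form a graph on the pairs $(q,\alpha)$, where $q\in Q'$ and $\alpha$ is an assignment to $\mathit{vars}(q)$ that satisfies $q$ in $D$ and agrees with $b$. Join two pairs if their atoms differ and their assignments agree. Then $b$ extends to an answer if and only if this graph has a clique of size $|Q'|$, the number of atoms.

*The lower bound in item 2.* By Lemma 3.1, the primal graphs of the cores have unbounded treewidth. Let $(\Gamma,k)$ be an instance of Clique. We may assume that $k\ge2$ and that $\Gamma$ is nonempty. Search $\mathbf C$ for the first query $Q$ whose core $Q'$ satisfies $\mathrm{tw}(G_{Q'})\ge3k^4$.

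Lemma 5.1 gives a network $I$ on $G_{Q'}$ that has a solution exactly when $\Gamma$ has a $k$-clique. This happens exactly when $\mathrm{sol}_X(I)>0$. Lemma 5.3 computes $\mathrm{sol}_X(I)$ from answer counts for $Q'$, and these equal the answer counts for $Q$.

*Item 3.* Here the frontier graphs of the cores have unbounded treewidth. Given $(\Gamma,k)$ as before, search $\mathbf C$ for the first query $Q$ whose core $Q'$ satisfies $\mathrm{tw}(F_{Q'})\ge3k^4$.

Lemma 5.1 writes the number of $k$-cliques as $\mathrm{sol}(I)/k!$ for a network $I$ on $F_{Q'}$. Lemma 5.2 expresses $\mathrm{sol}(I)$ through the numbers $\mathrm{sol}_X(I_{\mathcal S})$. Lemma 5.3 computes each of these from answer counts for $Q'$, and hence for $Q$.

In both lower bounds, $Q$ is computed from $k$ alone. There are at most $2^{|\mathit{vars}(Q)|}$ oracle calls, all with the query $Q$. Each database is built in time $g(k)\,n^{O(1)}$, where $g$ is computable and the exponent depends only on the arity bound. Both algorithms are therefore counting FPT-reductions. ∎

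## 6. Conclusion

For bounded arity, the lower bounds of the trichotomy follow from one consequence of Menger's theorem and three counting identities. For computable classes, the hardness theorems of Grohe and of Dalmau and Jonsson come out as the special cases $X=\emptyset$ and $X=\mathit{vars}(Q)$.

The reductions use the arity bound to keep the databases of Lemma 5.3 small, so they give no classification for unbounded arity. It would also be interesting to know whether routing digits can replace the grid minors in the #A[2]-hardness proof of [9].
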